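# A short proof of local convergence for the modified Newton-PBS method

Claude

*Autonomous unpublished manuscript*

**Abstract** The modified Newton-PBS method of Zhang, Wu, Xiao and Xie solves nonlinear systems with Jacobian $W+iT$, where $W,T$ are real symmetric positive semidefinite and one of them is definite. We give a short, self-contained proof of their local convergence theorem, with the published radius and rate. The assumptions are a Hölder condition at the solution, a bound below one on the 2-norm of the PBS iteration matrix there, and sufficiently many inner steps. The proof consists of one lemma, which reduces to $2\times2$ matrices, and two identities. The published hypotheses need one correction: the lower bound on the number of inner steps must hold at every outer step, and not just eventually. We show by example that convergence from the whole ball can otherwise fail, and we prove that convergence from a smaller ball survives.

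**Keywords** Parameterized block splitting · Modified Newton method · Complex symmetric Jacobian · Hölder condition · Local convergence

**Mathematics Subject Classification** 65F10 · 65H10

## 1 Introduction

Let $F:\mathbb D\subset\mathbb C^n\to\mathbb C^n$ be continuously differentiable on an open set, and consider the system

$$F(v)=0,\qquad F'(v)=W(v)+iT(v).\tag{1.1}$$

We assume throughout that $W(v)$ and $T(v)$ are real symmetric positive semidefinite matrices, one of which is definite.

For large $n$, the linear equations in Newton's method are usually solved approximately by an inner iteration [1, 2]. The same can be done in the modified Newton method [3], which uses each Jacobian twice:

$$v_{k+\frac12}=v_k-F'(v_k)^{-1}F(v_k),\qquad v_{k+1}=v_{k+\frac12}-F'(v_k)^{-1}F(v_{k+\frac12}).\tag{1.2}$$

When the number of inner steps is fixed, Ostrowski's theorem is the classical route to local convergence [1, Chap. 10], but it gives no explicit radius. Bai and Guo [5] analysed Newton's method with the Hermitian/skew-Hermitian splitting [4] as inner solver. Wu and Chen [6] carried this analysis over to (1.2), and Chen, Lin and Wu [7] treated Hölder continuous Jacobians. Similar results exist for other splittings; see, for instance, [10]. Huang [8] introduced the parameterized block splitting (PBS) for complex symmetric linear systems. Zhang, Wu, Xiao and Xie [9] combined it with (1.2) to obtain the MN-PBS method. Their main result, [9, Theorem 4.1], gives an explicit convergence radius and rate.

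The only earlier proof of that theorem known to us is the one in [9]. It uses a four-part auxiliary lemma, two applications of the Banach perturbation lemma, and a separate chain of estimates for each half-step. It also has three gaps. In the notation of Sect. 2, a factor $\|\mathcal B\|\|\mathcal B^{-1}\|>1$ is dropped, the off-diagonal block of $\mathcal Z^{-1}$ is taken to be $-\zeta^{-1}I$ instead of $-\zeta I$, and $\zeta-\alpha$ is used in place of $|\zeta-\alpha|$.

We replace that argument by one linear lemma and two identities. The main point is to estimate the product of the inner error matrix and the inverse Jacobian as a whole. A congruence splits this product into $2\times2$ blocks, and no condition number is lost in passing back to the full matrix. One estimate then serves both half-steps.

Under the hypotheses of [9] we obtain the published radius and rate, with two corrections to the statement.

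- Convergence from the whole ball requires the lower bound on the inner step counts at every outer step. In [9] it is imposed only on their lower limits, and that version is false (Sect. 5).
- The auxiliary inequality $g(r_0^p;\nu_*)<1$ of [9] can be an equality. The strict inequality holds at every radius $r<r_0$, which is all that convergence needs.

Simultaneous diagonalization by congruence is standard [11, Sect. 7.6], and the formula it gives for the PBS eigenvalues is due to Huang [8]. Comparing a matrix with its Hermitian part is a familiar device for accretive matrices; see [12]. The averaged Jacobian in our error identity is classical [1], and the majorant $g$ is taken from [9].

Below, $\|\cdot\|$ is the 2-norm, $\mathbb N(v_*,r)$ is the open ball with centre $v_*$ and radius $r$, and $v\in\mathbb C^n$ is identified with $(\operatorname{Re}v,\operatorname{Im}v)\in\mathbb R^{2n}$.

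Sections 2 and 3 recall the PBS and MN-PBS methods. Section 4 contains the proof, Sect. 5 the counterexample, and Sect. 6 the conclusions.

## 2 The parameterized block splitting (PBS) method

Fix $\alpha,\zeta>0$. Let $W,T$ be real symmetric positive semidefinite matrices, one of them definite, and put

$$\mathcal A=\begin{pmatrix}W&-T\\T&W\end{pmatrix},\qquad \mathcal Z=\begin{pmatrix}I&\zeta I\\0&I\end{pmatrix},\qquad \mathcal B=\begin{pmatrix}I&I\\0&\alpha I\end{pmatrix}.$$

The matrix $\mathcal A$ is the real form of $W+iT$. It is nonsingular, since $(W+iT)w=0$ forces $w^*Ww=w^*Tw=0$. We have $\mathcal Z\mathcal A\mathcal B=\mathcal M-\mathcal N$, where

$$\mathcal M=\begin{pmatrix}W+\zeta T&0\\T&\alpha W+T\end{pmatrix},\qquad \mathcal N=\begin{pmatrix}0&-(1+\alpha\zeta)W-(\zeta-\alpha)T\\0&0\end{pmatrix}.\tag{2.1}$$

The diagonal blocks of $\mathcal M$ are positive definite, so we may define

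$$Q=\mathcal M^{-1}\mathcal N,\qquad E=\mathcal BQ\mathcal B^{-1}.$$

The PBS iteration [8] for $\mathcal Ah=f$ is

$$\mathcal M\tilde h_{l+1}=\mathcal N\tilde h_l+\mathcal Zf,\qquad h_l=\mathcal B\tilde h_l.$$

Each step multiplies the error $h_l-\mathcal A^{-1}f$ by $E$. Starting from zero therefore gives

$$h_l=(I-E^l)\mathcal A^{-1}f.\tag{2.2}$$

## 3 The modified Newton-PBS method

Write $\mathcal A(v)$, $Q(v)$, and so on, for the matrices built from $W(v)$ and $T(v)$. The real form $\mathcal H=(\operatorname{Re}F,\operatorname{Im}F)$ of $F$ has Jacobian $\mathcal A(v)$.

The MN-PBS method [9] applies $l_k$ and $m_k$ PBS steps, started from zero, to the two linear systems in (1.2). Define

$$\Phi_l(v,u)=u-\bigl(I-E(v)^l\bigr)\mathcal A(v)^{-1}\mathcal H(u).$$

By (2.2), the method is

$$v_{k+\frac12}=\Phi_{l_k}(v_k,v_k),\qquad v_{k+1}=\Phi_{m_k}(v_k,v_{k+\frac12}),\tag{3.1}$$

in agreement with [9, (3.10)]. We set $\nu_*=\min\{\liminf l_k,\liminf m_k\}$.

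## 4 Local convergence of the modified Newton-PBS method

We begin with the linear estimate. Put

$$\kappa=1+\frac1\alpha+\frac{\sqrt2}{\zeta}.$$

**Lemma 4.1** *In the setting of Sect. 2, suppose that $\|Q\|<1$. Then*

$$\|\mathcal M^{-1}\|\le\kappa\|\mathcal A^{-1}\|\qquad\text{and}\qquad\|E^l\mathcal A^{-1}\|\le\|Q\|^l\|\mathcal A^{-1}\|\quad(l\ge2).$$

*Proof* By continuity we may assume that $W$ is definite. Choose a real $V$ with $V^TWV=I$ and $V^TTV=\operatorname{diag}(\mu_j)$, where $\mu_j\ge0$ are the eigenvalues of $W^{-1}T$. Let $\mathcal V$ be $\operatorname{diag}(V,V)$ with columns $j$ and $n+j$ placed side by side. A subscript $j$ on a matrix of Sect. 2 denotes its $2\times2$ version for $(W,T)=(1,\mu_j)$.

Congruence by $\mathcal V$ splits $\mathcal A,\mathcal M,\mathcal N$ into these blocks, and similarity by $\mathcal V$ does the same for $\mathcal B,Q,E$. Hence both $C=\mathcal M^{-1}$ and $C=E^l\mathcal A^{-1}$ have the form $C=\mathcal V(\bigoplus_jC_j)\mathcal V^T$. For such a matrix and $a,b\ge0$,

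$$\|C_j\|\le\omega_j:=\frac{a+b\mu_j}{1+\mu_j^2}\ \text{ for all }j\quad\Longrightarrow\quad\|C\|\le\sqrt{a^2+b^2}\,\|\mathcal A^{-1}\|.\tag{4.1}$$

Indeed, $C=UGU^T$ with $U=\mathcal V\bigoplus_j\sqrt{\omega_j}\,I_2$ and $\|G\|\le1$, so

$$\|C\|\le\|UU^T\|=\|V\operatorname{diag}(\omega_j)V^T\|=\bigl\|\operatorname{Re}\bigl[(a+ib)(W+iT)^{-1}\bigr]\bigr\|\le|a+ib|\,\|\mathcal A^{-1}\|.$$

Now fix $\mu=\mu_j$. From (2.1),

$$Q_j=\begin{pmatrix}0&-x\\0&xy\end{pmatrix},\qquad x=1-\frac{\alpha(\mu-\zeta)}{1+\zeta\mu},\qquad y=\frac\mu{\alpha+\mu}.$$

The two columns of $\mathcal V$ belonging to this block are orthogonal and have equal length. Thus

$$x^2(1+y^2)=\|Q_j\|^2\le\|Q\|^2<1,\tag{4.2}$$

and in particular $\mu>\zeta$. Adding the norms of the two columns of $\mathcal M_j^{-1}$ gives

$$\|\mathcal M_j^{-1}\|\le\frac{\sqrt2}{1+\zeta\mu}+\frac1{\alpha+\mu}\le\frac{\sqrt2\,\mu/\zeta}{1+\mu^2}+\frac{1/\alpha+\mu}{1+\mu^2}.$$

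The first assertion follows from (4.1), with $a=1/\alpha$ and $b=1+\sqrt2/\zeta$.

For the second, note that $\mathcal A_j$ is $\sqrt{1+\mu^2}$ times a rotation. Multiplying out, we find

$$E_j^l=\frac{(xy)^l}{\mu}\begin{pmatrix}0&-1\\0&\mu\end{pmatrix},\qquad\|E_j^l\mathcal A_j^{-1}\|=\frac{|xy|^l}\mu\le\|Q\|^l\,\frac{s^{l/2}}\mu,\tag{4.3}$$

where $s=y^2/(1+y^2)\le\frac12$. By (4.2),

$$1-s\ge x^2\ge2x-1\ge1-2\alpha\mu,$$

so $s\le2\alpha\mu$. Also $s\le y^2\le\mu/(4\alpha)$. The product of these two bounds gives $s\le\mu/\sqrt2$. Hence, for $l\ge2$,

$$\frac{s^{l/2}}\mu\le\frac s\mu=\frac{s/\mu+s\mu}{1+\mu^2}\le\frac{1/\sqrt2+\mu/2}{1+\mu^2}.$$

Since $\frac12+\frac14<1$, the second assertion follows from (4.1). □

The assumptions on $F$ are those of [9].

**Assumption 4.1** We have $F(v_*)=0$ and $\mathbb N(v_*,r)\subset\mathbb D$. There are constants $\delta,\gamma>0$, $R_w,R_t\ge0$ and $p\in(0,1]$ such that:

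(A1) $\max\{\|W(v_*)\|,\|T(v_*)\|\}\le\delta$ and $\|\mathcal A(v_*)^{-1}\|\le\gamma$.

(A2) For all $v\in\mathbb N(v_*,r)$,
$$\|W(v)-W(v_*)\|\le R_w\|v-v_*\|^p,\qquad\|T(v)-T(v_*)\|\le R_t\|v-v_*\|^p.$$

Put $R=R_w+R_t$ and $\theta=\|Q(v_*)\|$. For a given $q\in(0,1)$, with the convention $q^\infty=0$, let

$$g(t^p;l)=\frac{\gamma\,(3Rt^p+2\delta q^l)}{1-\gamma Rt^p}.$$

While $\gamma Rt^p<1$, this function is nondecreasing in $t$ and decreasing in $l$.

**Theorem 4.1** *Let Assumption 4.1 hold, let $\theta<q<1$, and let $\nu\ge2$ be an integer. Suppose that*

$$\kappa\gamma\bigl[(2+\alpha+\alpha\zeta)R_w+(2+\zeta+|\alpha-\zeta|)R_t\bigr]r^p\le q-\theta,\tag{4.4}$$

$$4\gamma Rr^p+2\delta\gamma q^\nu<1.\tag{4.5}$$

*Then $\|Q(v)\|\le q$ on $\mathbb N(v_*,r)$, and $g(r^p;\nu)<1$. If $v_0\in\mathbb N(v_*,r)$ and $l_k,m_k\ge\nu$ for all $k$, the iterates (3.1) are well defined, remain in this ball, and satisfy*

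$$\|v_{k+1}-v_*\|\le g(r^p;\nu)^2\|v_k-v_*\|,\qquad\limsup_{k\to\infty}\|v_k-v_*\|^{1/k}\le g(0;\nu_*)^2.$$

*Proof* Fix $v\in\mathbb N(v_*,r)$. Matrices without an argument are evaluated at $v$, and a subscript $*$ means evaluation at $v_*$. From $\mathcal MQ=\mathcal N$ we obtain

$$Q=Q_*+\mathcal M_*^{-1}\bigl[(\mathcal N-\mathcal N_*)-(\mathcal M-\mathcal M_*)Q\bigr].\tag{4.6}$$

Lemma 4.1 gives $\|\mathcal M_*^{-1}\|\le\kappa\gamma$. Summing over the blocks in (2.1) and using (A2) and (4.4), we get

$$\kappa\gamma\bigl(\|\mathcal N-\mathcal N_*\|+\|\mathcal M-\mathcal M_*\|\bigr)\le q-\theta.$$

Thus $\|Q\|\le\theta+(q-\theta)\max\{1,\|Q\|\}\le q\max\{1,\|Q\|\}$. As $q<1$, this forces $\|Q\|\le q$.

Next let $\|u-v_*\|\le t:=\|v-v_*\|$. Then $\mathcal H(u)=J(u-v_*)$ with $J=\int_0^1\mathcal A(v_*+\xi(u-v_*))\,d\xi$, and so

$$\Phi_l(v,u)-v_*=\bigl[\mathcal A^{-1}(\mathcal A-J)+E^l\mathcal A^{-1}J\bigr](u-v_*).\tag{4.7}$$

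By (A2), both $\mathcal A$ and $J$ lie within $Rt^p$ of $\mathcal A_*$. Hence $\|\mathcal A-J\|\le2Rt^p$ and $\|J\|\le2\delta+Rt^p$, and the least singular value of $\mathcal A$ is at least $1/\gamma-Rt^p>0$. For $l\ge2$, Lemma 4.1 therefore bounds the norm of the bracket in (4.7) by

$$\frac{\gamma}{1-\gamma Rt^p}\bigl[2Rt^p+q^l(2\delta+Rt^p)\bigr]\le g(t^p;l).\tag{4.8}$$

Condition (4.5) says that $g(r^p;\nu)<1$. So a half-step with $l\ge\nu$ does not increase the distance to $v_*$, and we may apply (4.8) with $v=v_k$, first to $u=v_k$ and then to $u=v_{k+1/2}$. By induction all iterates stay in the ball, and $t_k=\|v_k-v_*\|$ satisfies

$$t_{k+1}\le g(t_k^p;l_k)\,g(t_k^p;m_k)\,t_k\le g(r^p;\nu)^2\,t_k.$$

Thus $t_k\to0$. The factor $g(t_k^p;l_k)g(t_k^p;m_k)$ then has upper limit at most $g(0;\nu_*)^2$, which gives the last assertion. □

It remains to compare constants with [9, Theorem 4.1]. There $W(v_*)$ is definite, $\mu_{\min}$ and $\mu_{\max}$ are the extreme eigenvalues of $W(v_*)^{-1}T(v_*)$, and the hypotheses include

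$$0<\theta\le\vartheta:=\frac{\mu_{\max}[1+\alpha\zeta+(\zeta-\alpha)\mu_{\max}]}{(\alpha+\mu_{\min})(1+\zeta\mu_{\min})}<1.\tag{4.9}$$

Take $0<\tau<(1-\theta)/\theta$, and put $q=(1+\tau)\theta$ and $c=(1+1/\alpha)(1+1/\zeta)$. For $R>0$, the radius in [9] is $r_0=\min\{r_1,r_2,r_3\}$, where

$$r_1^p=\frac1{2c\gamma[(1+\alpha)R_w+(2+\zeta)R_t]},\qquad r_3^p=\frac{1-2\delta\gamma q^\nu}{4\gamma R},$$

$$r_2^p=\frac{\tau\theta}{2c\gamma\bigl([1+\alpha\zeta+(1+\tau\theta)(1+\alpha)]R_w+[\zeta-\alpha+(1+\tau\theta)(2+\zeta)]R_t\bigr)}.$$

In [9] the integer $\nu$ is taken to be $\nu_*$. The further restrictions on $\alpha$ and $\zeta$ made there will not be needed.

**Corollary 4.1** (Theorem 4.1 of [9], corrected) *Let Assumption 4.1 and (4.9) hold, let $\nu>\lceil-\ln(2\delta\gamma)/\ln q\rceil$ be an integer, and let $0<r<r_0$.*

*(i) We have $\|Q(v)\|\le(1+\tau)\theta<1$ on $\mathbb N(v_*,r)$. Moreover, $g(t^p;\varrho)<g(r_0^p;\nu)\le1$ for $0\le t\le r$ and $\varrho\ge\nu$.*

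*(ii) If $l_k,m_k\ge\nu$ for all $k$, then for every $v_0\in\mathbb N(v_*,r)$ the MN-PBS sequence is well defined and converges to $v_*$, with*

$$\limsup_{k\to\infty}\|v_k-v_*\|^{1/k}\le(2\delta\gamma q^{\nu_*})^2\le g(r_0^p;\nu_*)^2.$$

*(iii) If $\{l_k\},\{m_k\}$ are any sequences of positive integers with $\nu_*\ge\nu$, the conclusion of (ii) holds for all $v_0$ in some ball about $v_*$, which may depend on the sequences.*

*Proof* Applying $\mathcal A(v_*)$ to a unit vector $(w,0)$ gives $1/\gamma\le\sqrt2\,\delta$, that is, $2\delta\gamma\ge\sqrt2$. The condition on $\nu$ thus implies $\nu\ge2$ and $2\delta\gamma q^\nu<1$. The inequality $r<r_3$ is (4.5), and $g(r_3^p;\nu)=1$.

We claim that $r<r_2$ implies (4.4). If $\alpha\le\zeta$, this is immediate from $\kappa\le2c$. Suppose that $d=\alpha-\zeta>0$. Let $K_1\ge K_2$ be the values of $1+\alpha\zeta-d\mu$ at $\mu_{\min}$ and $\mu_{\max}$. By (4.9), $K_2>0$. By (4.2), $K_1/(1+\zeta\mu_{\min})\le\theta\le\vartheta$, so $(\alpha+\mu_{\min})K_1\le\mu_{\max}K_2$. Hence

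$$\alpha K_1\le(\mu_{\max}-\mu_{\min})K_2=\frac{(K_1-K_2)K_2}d\le\frac{K_1^2}{4d}.$$

Since $\mu_{\min}>\zeta$, we get $4d(\zeta+d)\le K_1\le1+\zeta^2$, and therefore $d\le(2+\zeta)/4$. It follows that

$$2+\zeta+d\le\tfrac53(2+\zeta-d)\qquad\text{and}\qquad\kappa\le\tfrac65c.$$

For the second inequality, observe that $\alpha\zeta(6c-5\kappa)\ge\alpha\zeta+6-2\alpha\ge0$, because either $\zeta\ge2$ or $\alpha\le3$. As $\frac53\cdot\frac65=2$, the claim follows. Theorem 4.1 now gives (i) and (ii).

For (iii), choose $k_0$ such that $l_k,m_k\ge\nu$ for $k\ge k_0$. Near $v_*$, the map $v_0\mapsto v_{k_0}$ is defined and continuous, and it fixes $v_*$. So $v_{k_0}\in\mathbb N(v_*,r)$ when $v_0$ is close enough to $v_*$, and (ii) applies from step $k_0$ on. □

This completes the proof. The following remarks concern only the reading of the statement in [9].

**Remark 4.1** The bound (4.9) on the norm $\theta$ must be read as a hypothesis, since it does not follow from a bound on the spectral radius. For $n=1$, $W=1$ and $T=0$, we have $\vartheta=0$ but $\theta=1+\alpha\zeta$. Also, $g(r_0^p;\nu)=1$ whenever $r_0=r_3$. This occurs when $q$ is close to $1$ and $\nu$ is the least admissible integer.

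**Remark 4.2** The condition on $\nu$ is printed in [9] with the symbol $\lfloor\cdot\rfloor$, which is defined there to be the ceiling. Reading it as the floor would also admit $\nu=1$ when $2\delta\gamma q<1$. The conclusions hold in that case too.

Indeed, then $q<1/\sqrt2$, so in the proof of Lemma 4.1 we have $\alpha\mu\ge1-x\ge1-1/\sqrt2$ and

$$\mu^2/s=\alpha^2+2\alpha\mu+2\mu^2\ge(2+2\sqrt2)\alpha\mu\ge\sqrt2.$$

Thus $\sqrt s/\mu\le(2^{-1/4}+2^{-1/2}\mu)/(1+\mu^2)$, and (4.1) and (4.3) give $\|E\mathcal A^{-1}\|\le1.1\,q\|\mathcal A^{-1}\|$. Both $W(v_*)$ and $T(v_*)$ lie within $\delta/2$ of $(\delta/2)I$, so $\|\mathcal A_*\|\le(1+1/\sqrt2)\delta$. Hence $1.1\,q\|J\|\le2\delta q+Rt^p$, and the bracket in (4.7) has norm at most $g(t^p;1)$.

## 5 An example

We show that the ball in Corollary 4.1(iii) cannot in general be taken to be $\mathbb N(v_*,r)$, as is asserted in [9].

**Example 5.1** Let

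$$\alpha=\tfrac25,\qquad\zeta=\tfrac1{100},\qquad W=\operatorname{diag}(1,300),\qquad T=\operatorname{diag}(\tfrac1{10},200),\qquad A=W+iT.$$

Then $\mu_1=\frac1{10}$ and $\mu_2=\frac23$, and the corresponding pairs $(x,y)$ are $(\frac{965}{1001},\frac15)$ and $(\frac{558}{755},\frac58)$. Since $W$ and $T$ are diagonal,

$$\theta=\max_j\|Q_j\|=\frac{965}{1001}\cdot\frac{\sqrt{26}}5<0.984<\frac{992}{1001}=\vartheta<1.$$

The parameter restriction $0<2\zeta<\alpha\le2\zeta+2(2\zeta^2+1)/\mu_{\max}$ of [9] also holds. Take $\delta=300$ and $\gamma=p=R_w=R_t=1$, and choose any $\tau,\nu,r$ allowed in Corollary 4.1. Put

$$v_*=0,\qquad v_0=r\,(0.9i,\ 0.1)^T,\qquad w=\tfrac{1737}{1001}\,r\,(-1+0.1i,\ 0)^T.$$

Then $\|v_0\|<r$ and $\|w\|>1.7r$. Let $\mathbb D$ be the union of the disjoint balls $\mathbb N(0,r)$ and $\mathbb N(w,r/2)$. Define $F(v)=Av$ on the first ball and $F(v)=A(v-w)$ on the second. The Jacobian is $A$ throughout $\mathbb D$, so Assumption 4.1 holds.

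Let $l_0=1$ and let all other inner step counts equal $\nu$. Then $\nu_*=\nu$, and every hypothesis of [9, Theorem 4.1] is satisfied. However, (4.3) gives $v_{1/2}=Ev_0=w$. Since $F(w)=0$, we have $v_k=w\ne v_*$ for all $k\ge1$. If $\mathbb D$ is taken to be the first ball alone, the iteration is not even defined.

The short first inner solve reduces the linear residual by the factor $\|Aw\|/\|Av_0\|<0.05$. It therefore also passes the residual test of [9, Algorithm 2] at each tolerance used there.

## 6 Conclusions

Suppose that Assumption 4.1 holds, that $\|Q(v_*)\|<1$, and that every inner solve is long enough. Local convergence of MN-PBS, with an explicit radius, then follows from Lemma 4.1 and the identities (4.6) and (4.7). Under the hypothesis (4.9) of [9], the published radius and rate are valid, and the restriction $r<r_1$ is never used. If the inner solves are only eventually long enough, the method still converges locally, but not necessarily from the whole published ball.
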